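# Coin-Flip Predictions Make Preemptive FIFO Buffer Management Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

In preemptive FIFO buffer management, packets with arbitrary values arrive online at a buffer of size $B$ and must leave in order of arrival. Hsieh and Liang proposed to judge a prediction for this problem by the total value of the packets it wrongly places inside or outside the optimal schedule. We show that near-optimal performance is possible even when almost half of all packets are misplaced.

Suppose each packet carries one bit predicting whether the optimum transmits it, and the bits are independently correct with probability at least $1/2+\varepsilon$. We give a deterministic comparison-based algorithm whose expected gain, on every input, is at least
$$\Big(1-\frac{10}{\varepsilon\sqrt B}\Big)\,v(\mathrm{OPT}).$$
For $\varepsilon\le 1/4$, this loss is optimal up to a constant among comparison-based algorithms, and up to one logarithmic factor among all algorithms, even randomized ones. With a constant number of packet values, the optimal loss is $\Theta(\log(\varepsilon^2B)/(\varepsilon^2B))$.

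The algorithm rests on the fact that a single integer, the current length of the optimal queue, determines all optimal decisions about the past. This integer can be decoded from the noisy bits, and an approximation to it suffices. For bounded values, a randomized extension is also $1$-consistent and asymptotically as robust as any given online algorithm.

## 1 Introduction

An overloaded Quality of Service switch must decide which packets to lose. In a FIFO buffer, cheap packets at the head delay valuable packets behind them, which may then be lost in a burst. Discarding the cheap packets is wasteful if no burst comes. This dilemma keeps every online algorithm a constant factor from the optimum, however large the buffer is.

Hsieh and Liang [11] introduced predictions to this problem. Their *output-based error* $\eta$ is the value of the symmetric difference between the predicted and the true optimal schedule. Their guarantee approaches $1$ only when $\eta$ is a vanishing fraction of the optimum. They ask how predictors can be built to make $\eta$ small, and what the limits of other prediction models are.

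We determine how accurate a prediction of the output must be when its errors are independent. An accuracy of 51% is enough for a competitive ratio tending to $1$, although $\eta$ may then exceed the optimum itself. More precisely, as $B\to\infty$, accuracy $1/2+\varepsilon$ permits ratio $1+o(1)$ **if and only if $\varepsilon^2B\to\infty$**.

### 1.1 Our Results

Throughout, $N=\varepsilon^2B$. The arrival sequence is adversarial.

- Our algorithm, Capped Greedy, loses at most a $10/\sqrt N$ fraction of the optimum (Theorem 9). There is no additive term and no restriction on values, burst sizes or the time horizon. With $K$ known values, it loses $O(K\log N/N)$ (Theorem 10).
- We identify a one-number prediction that needs no stochastic assumption. If the optimal queue length is predicted within $\pm w$, the ratio is $1+O(\sqrt{w/B})$ (Theorem 6).
- We prove lower bounds for randomized algorithms. They are tight up to constants for comparison-based algorithms (Theorem 12) and for constant $K$ (Theorem 13). They are tight up to logarithmic factors for every $K$ and for arbitrary values (Theorem 14).
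- For bounded values, one randomized algorithm combines these guarantees with $1$-consistency, smoothness in $\eta$ and $\beta$-robustness, up to a sublinear additive term. Here $\beta$ is the ratio of any deterministic online algorithm (Corollary 11).

### 1.2 Related Work

**The FIFO Buffer Management Problem.** Greedy is $2$-competitive [13]. Englert and Westermann [8] obtained $\sqrt3$. Lower bounds of $1.419$ for deterministic algorithms [14] and $1.197$ for randomized algorithms [2] are known. Dorrigiv, He and Zeh [6] studied error-free advice for non-preemptive buffers. Our analysis treats each value threshold separately, as in the zero-one principle of Azar and Richter [3].

*Table 1. Competitive ratios. The lower bounds with noisy labels assume $\varepsilon\le1/4$, large $N$, and a worst-case set of values.*

| Setting | Upper bound | Lower bound |
|---|---|---|
| No predictions, deterministic | $\sqrt3$ [8] | $1.419$ [14] |
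| Noisy labels, comparison-based | $1+O(1/\sqrt N)$ | $1+\Omega(1/\sqrt N)$ |
| Noisy labels, any algorithm | $1+O(1/\sqrt N)$ | $1+\Omega(1/(\sqrt N\log N))$ |
| Noisy labels, $2\le K\le\sqrt N$ values | $1+O(K\log N/N)$ | $1+\Omega(K/(N\log^2N))$ |
| Noisy labels, constant $K\ge2$ | $1+O(\log N/N)$ | $1+\Omega(\log N/N)$ |

**Online Algorithms with Predictions.** The consistency–robustness framework comes from [17, 19]. It was applied to packets with deadlines in [15] and to FIFO buffers in [11], the work closest to ours. Credence [1] combines per-packet drop predictions with a simulated reference algorithm in shared-memory switches. The guarantees in these three papers deteriorate with the total prediction error.

Randomly unreliable predictions were studied for caching and covering problems by Gupta et al. [10] and Emek et al. [7]. Noisy bits of an optimal solution were used for offline Max-Cut by Cohen-Addad et al. [4]. Our decoder is the standard empirical risk minimizer for thresholds under bounded noise [18]. Theorem 13 adapts the tradeoff between false alarms and delay in change-point detection [16]. Corollary 11 uses the buffer clearing of [11] with known methods for combining online algorithms [5, 9, 12].

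## 2 Preliminaries

### 2.1 Problem Definition

An input is a finite sequence of packets $p$ with values $v(p)>0$, arriving in steps $1,2,\dots$. Each step has two phases.

1. **Arrival.** Packets arrive one at a time and are appended to the buffer or discarded. Buffered packets may also be discarded. The buffer holds at most $B$ packets.
2. **Transmission.** If the buffer is nonempty, its head is transmitted and its value is gained.

Steps continue until the buffer is empty after the last arrival.

### 2.2 Notation

We identify a schedule with the set of packets it transmits. We write $v(S)$ for the total value of $S$, and $x^+=\max\{x,0\}$. *Snapshot $t$* is the moment just before the transmission in step $t$. All buffers are empty at snapshot $0$.

A set $S$ is *feasible* if a FIFO queue that accepts exactly $S$ never exceeds size $B$. Every schedule is feasible, and so is every subset of a feasible set.

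One packet is *better* than another if its value is larger, with ties resolved in favor of the earlier arrival. Let $H_\theta=\{p:v(p)\ge\theta\}$. If $\theta_1<\theta_2<\cdots$ are the packet values and $\theta_0=0$, then
$$v(S)=\sum_i(\theta_i-\theta_{i-1})\,|S\cap H_{\theta_i}|.\tag{1}$$

### 2.3 Performance Metrics

**Definition 1 (Loss).** An algorithm has *loss* at most $\delta$ if $\mathbb E\,v(\mathrm{ALG})\ge(1-\delta)\,v(\mathrm{OPT})$ on every input. The expectation is over the prediction noise and the algorithm's random choices. The input is fixed before either is drawn.

Loss $\delta<1$ corresponds to strict competitive ratio $1/(1-\delta)$. An algorithm is *comparison-based* if it uses packet values only by comparing them with each other.

### 2.4 Noisy Output Predictions

Let PQ be the priority queue that always keeps its $B$ best packets and transmits its best packet in each step. It violates the FIFO order, but it can be simulated online. Let $P_t$ be its content at snapshot $t$. We define $\mathrm{OPT}$ as the set that PQ transmits, and put
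$$k_t=|P_t\cap\mathrm{OPT}|.$$
Part (a) of the next lemma is folklore and justifies the name.

**Lemma 2.**

(a) $\mathrm{OPT}$ is feasible, and its FIFO queue has length $k_t$ at snapshot $t$. Every feasible $S\subseteq H_\theta$ has $|S|\le|\mathrm{OPT}\cap H_\theta|$. Hence $\mathrm{OPT}$ is an optimal schedule.

(b) $P_t\cap\mathrm{OPT}$ consists of the $k_t$ best packets of $P_t$.

(c) For $u\le t$, at most $t-u+k_t-k_u$ packets of $\mathrm{OPT}$ arrive in steps $(u,t]$, and at most $t-u+k_t$ arrive in steps $[u,t]$.

*Proof.* (a) The number $k_t$ equals $(k_{t-1}-1)^+$ plus the number of arrivals from $\mathrm{OPT}$ in step $t$. This is the FIFO recursion, and $k_t\le B$.

If $n_t$ packets of $H_\theta$ arrive in step $t$, then $q_t=|P_t\cap H_\theta|$ satisfies $q_t=\min\{B,(q_{t-1}-1)^++n_t\}$. By induction, the queue of $S$ has length at most $q_t$. So it transmits only in steps in which PQ transmits a packet of $H_\theta$. Optimality follows from (1).

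(b) Let $p,p'\in P_t$ with $p$ better. While both are present, PQ neither transmits $p'$ nor discards $p$. So if $p'$ is transmitted, $p$ was transmitted before it.

(c) Each packet of $\mathrm{OPT}$ that lies in $P_u$ or arrives in $(u,t]$ is transmitted by PQ in $[u,t-1]$ or lies in $P_t$. There are therefore at most $t-u+k_t$ such packets, which gives both claims. ∎

When values are distinct, (a) and (1) show that $\mathrm{OPT}$ is the unique optimum. Otherwise, predictions refer to this canonical optimum.

**Definition 3 (Noisy Labels).** Each packet $p$ arrives with a label $y(p)\in\{+1,-1\}$. The correct label is $+1$ if $p\in\mathrm{OPT}$ and $-1$ otherwise. The labels are *$\varepsilon$-noisy* if they are independent and each is correct with probability at least $1/2+\varepsilon$. These probabilities may differ between packets and are unknown to the algorithm.

The output-based error $\eta$ of [11] corresponds to the total value of the mislabelled packets. If every label has accuracy exactly $1/2+\varepsilon$, then $\mathbb E\,\eta$ is a $1/2-\varepsilon$ fraction of the value of the entire input.

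## 3 Algorithms

We first explain how to decode the labels, and then how to act on the result.

### 3.1 Following the Labels and Decoding Them

The obvious algorithm, Follow, accepts each packet labelled $+1$ if there is room, and rejects all others. It is optimal when the labels are correct. Under noise it can lose a $1/2-\varepsilon$ fraction even if only one packet arrives per step.

However, the labels are highly redundant. List $P_t$ as $p_1,\dots,p_n$ from best to worst. By Lemma 2(b), the correct labels are $k_t$ copies of $+1$ followed by copies of $-1$. We therefore compute
$$\hat k_t\in\arg\max_{0\le k\le n}\ \sum_{i\le k}y(p_i),\tag{2}$$
and write $\xi_t=|\hat k_t-k_t|$ for the error of this estimate.

**Lemma 4.** With $\varepsilon$-noisy labels, for all $t$ and all $x\ge0$,
$$\Pr[\xi_t>x]\le2e^{-2\varepsilon^2x}\qquad\text{and}\qquad\mathbb E(\xi_t-x)^+\le\varepsilon^{-2}e^{-2\varepsilon^2x}.$$

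*Proof.* The list $P_t$ and the number $k_t$ do not depend on the labels. Let $X_i=1$ if the label of $p_{k_t+i}$ is correct and $X_i=-1$ otherwise, and put $S_r=X_1+\dots+X_r$. If $\hat k_t=k_t+r$ with $r>0$, then $S_r\le0$.

Since $\mathbb EX_i\ge2\varepsilon$, Hoeffding's lemma gives $\mathbb Ee^{-2\varepsilon X_i}\le e^{-2\varepsilon^2}$. Thus $\exp(-2\varepsilon S_r+2\varepsilon^2r)$ is a nonnegative supermartingale starting at $1$. If $\hat k_t>k_t+x$, it exceeds $e^{2\varepsilon^2x}$. By the maximal inequality, this has probability at most $e^{-2\varepsilon^2x}$.

Underestimates are symmetric. Integrating the tail gives the second bound. ∎

### 3.2 The Capped Greedy Algorithm

A small error at each time is not yet enough. Decisions are irrevocable, and every wrongly transmitted packet lengthens the queue, so mistakes can accumulate until a burst arrives. Our algorithm prevents this by using $\hat k_t$ only to cap its own queue length.

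The parameters are an integer *period* $1\le d\le B$ and a nondecreasing integer *slack function* $g$ on packet values, with $g\ge d$. The steps $0,d,2d,\dots$ are called *checkpoints*, and $\hat k_0=0$.

> **Algorithm 1: Capped Greedy.** In each step $t$:
>
> 1. Append each arriving packet. Whenever this would give $B+1$ packets, discard the worst of them (*overflow*).
> 2. If $t$ is a checkpoint, compute $\hat k_t$ by (2). While the buffer is nonempty and its size exceeds $\hat k_t+g(v(p))$, where $p$ is its current worst packet, discard $p$ (*trim*).
> 3. Transmit the head packet, if there is one.

For constant $g$, the algorithm is comparison-based.

**The Run Decomposition.** Fix a packet value $\theta$. Call the packets of $H_\theta$ *high* and the others *low*. Put
$$M=|\mathrm{OPT}\cap H_\theta|,\qquad g^-=\max\big(\{d\}\cup\{g(v):v<\theta\}\big).$$
A *run* is a maximal interval of steps in each of which Algorithm 1 transmits a high packet. By Lemma 2(a), the runs have total length at most $M$.

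A step is *lossy* if a high packet is discarded in it, and a run is lossy if it contains a lossy step. For a lossy run $I$, let $t=t(I)$ be its last lossy step, and let $b=b(I)$ be the last checkpoint strictly before its first step. We call $I$ a *trim run* if a high packet is trimmed in step $t$, and an *overflow run* otherwise.

The next lemma shows that a run of any length pays for at most two estimation errors. Its proof is in Section 4.1.

**Lemma 5 (Run Lemma).** For arbitrary estimates $\hat k_c\in\{0,\dots,B\}$,
$$M-|\mathrm{ALG}\cap H_\theta|\le\sum_{I\text{ lossy}}\lambda(I),$$
where:

- For an overflow run, $\lambda(I)=g^-+\xi_b$ and $|I|\ge B$.
- For a trim run, $\lambda(I)=\xi_b+\xi_t-(g(\theta)-g^-)$ and $|I|\ge\max\{d,t-b\}$. At snapshot $t$ the buffer holds at least $\hat k_t+g(\theta)$ packets, all high.

Distinct lossy runs have distinct checkpoints $b$.

## 4 Analysis of Algorithm 1

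### 4.1 Analysis of the Run Decomposition

*Proof of Lemma 5.* Let $a_t$ be the algorithm's queue length at snapshot $t$.

**Lengths of runs.** The algorithm always discards its worst packet. Once a high packet overflows, the buffer remains full of high packets for the rest of that arrival phase. So at the snapshot of any lossy step $t$, the buffer contains only high packets, and
$$a_t\ge\hat k_t+g(\theta)\ \text{ if a high packet was trimmed},\qquad a_t=B\ \text{ otherwise}.\tag{3}$$
In particular $a_t\ge d$, and every lossy step lies in a run.

Fix a lossy run $I$, with $t$ and $b$ as above. Let $s$ be the step just before $I$, so that $b\le s\le b+d-1$. No high packet is discarded in $I$ after step $t$, and every lossy step lies in a run. Hence the $a_t$ packets present at snapshot $t$ are transmitted consecutively within $I$. This gives $|I|\ge t-s-1+a_t$, which implies the claimed lengths. Since each lossy run has at least $d$ steps, their checkpoints $b$ are distinct.

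**The deficit.** Among high packets arriving by step $r$, let $O(r)$ count those in $\mathrm{OPT}$. Let $A(r)$ count those that the algorithm has not discarded by snapshot $r$. The difference $\Delta=O-A$ starts at $0$, ends at $M-|\mathrm{ALG}\cap H_\theta|$, and can increase only in lossy steps.

In step $s$, either the buffer is empty or a low packet $q$ is transmitted. In the first case set $u=s+1$. In the second, let $u$ be the arrival step of $q$. No step in $[u,s]$ is lossy, because $q$ is present at those snapshots.

Put $z=\max\{b,u-1\}$. Then $u-1\le z\le s$, so the intervals $(z,t]$ of different lossy runs are disjoint and together contain all lossy steps. It therefore suffices to prove $\Delta(t)-\Delta(z)\le\lambda(I)$. We claim that
$$\Delta(t)-\Delta(z)\le g^-+\xi_b+k_t-a_t.\tag{4}$$

*Case $u\le b$.* Here $z=b$. The packet $q$ survived checkpoint $b$, so $a_b\le\hat k_b+g^-$.

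The algorithm transmits in every step of $[b,t-1]$. Every low packet transmitted in these steps is $q$ or is ahead of $q$, and so was present at snapshot $b$. Suppose $x$ high packets were present then. At least $t-b-(a_b-x)$ high packets are transmitted in $[b,t-1]$, and hence
$$A(t)-A(b)\ge t-b-(a_b-x)+a_t-x=t-b+a_t-a_b.$$
By Lemma 2(c), $O(t)-O(b)\le t-b+k_t-k_b$. Subtracting and using $a_b-k_b\le g^-+\xi_b$ gives (4).

*Case $u>b$.* Here $z=u-1$. Every packet in the buffer after step $s$ arrived in step $u$ or later, and no step in $[u,s]$ is lossy. So $A(t)-A(z)$ counts the high arrivals in $[u,t]$ that are not discarded by snapshot $t$. There are at least $t-s-1+a_t$ of them.

By Lemma 2(c), $O(t)-O(z)\le t-u+k_t$. Since $s+1-u\le d\le g^-$, we again obtain (4).

Finally, (3) gives $k_t-a_t\le0$ for an overflow run and $k_t-a_t\le\xi_t-g(\theta)$ for a trim run. Substituting into (4) completes the proof. ∎

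### 4.2 Analysis under Queue-Length Predictions

The estimates need not come from labels.

**Theorem 6.** Suppose Algorithm 1 uses $g\equiv d$ and is given estimates with $\xi_c\le w$ at every checkpoint. Then
$$v(\mathrm{OPT})\le\Big(1+\max\Big\{\frac{2w}d,\frac{d+w}B\Big\}\Big)v(\mathrm{ALG}).$$
For $1\le w\le B/2$ and $d=\lceil\sqrt{2wB}\rceil$, the ratio is $1+O(\sqrt{w/B})$.

*Proof.* By Lemma 5, $\lambda(I)/|I|$ is at most the stated maximum. The runs have total length $|\mathrm{ALG}\cap H_\theta|$. Sum over thresholds using (1). ∎

### 4.3 Analysis under Noisy Labels

The checkpoints $b(I)$ and $t(I)$ depend on the noise, so Lemma 4 does not apply to them directly. We confine them to small sets that depend only on the input.

Call a checkpoint $c$ *active* if at least $d$ high packets arrive in $(c-B,c+2B]$.

**Lemma 7.** There are at most $5BM/d^2$ active checkpoints. They include $b(I)$ for every lossy run and $t(I)$ for every trim run.

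*Proof.* Select the first active checkpoint, then the first one at least $4B$ steps later, and so on. Take $d$ high packets from the window of each selected checkpoint. These windows are separated by at least $B\ge d$ steps, so the chosen packets form a feasible set. By Lemma 2(a), at most $M/d$ checkpoints are selected. Each accounts for at most $\lceil4B/d\rceil\le5B/d$ active checkpoints.

A packet present at snapshot $r$ arrived in $(r-B,r]$. A lossy run transmits $d$ high packets in $(b,b+2d]$, and a trim run has at least $d$ high packets at snapshot $t$. This proves the second claim. ∎

To avoid a logarithmic loss we also need a smaller set. For a checkpoint $c$, let $\pi(c)$ be the last checkpoint $c'$ with $c'+k_{c'}+2d\le c$, or $0$ if there is none. Put $h_c=\max\{d,k_c\}$. Call $c$ *dense* if at least $h_c$ high packets arrive in $(\pi(c),c]$.

**Lemma 8.** There are at most $8M/d$ dense checkpoints. If $g\equiv d$ and a trim run satisfies $\xi_t\le d$ and $\xi_{\pi(t)}\le d$, then $t$ is dense.

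*Proof.* Let $c_0=0$, and let $c_1$ be the first dense checkpoint. For $i\ge1$, let $c_{i+1}$ be the first dense checkpoint that is at least $c_i+k_{c_i}+2d$. Then $\pi(c_i)\ge c_{i-1}$, so some set $W_i$ of $h_{c_i}\le B$ high packets arrives in $(c_{i-1},c_i]$.

A queue serving only $W_i$ is empty before step $c_{i+1}$, and hence before any packet of $W_{i+2}$ arrives. So the union of the $W_i$ over odd $i$ is feasible, and likewise over even $i$. Thus $\sum_ih_{c_i}\le2M$. Each $c_i$ accounts for at most $\lceil(k_{c_i}+2d)/d\rceil\le4h_{c_i}/d$ dense checkpoints, which proves the count.

For the second claim, put $c'=\pi(t)$. At snapshot $c'$ the algorithm holds at most $\hat k_{c'}+d\le k_{c'}+2d$ packets, and none if $c'=0$. All of them leave before step $t$. At snapshot $t$ it holds at least $\hat k_t+d\ge h_t$ high packets, which must have arrived in $(c',t]$. ∎

**Theorem 9 (Main Theorem).** With $\varepsilon$-noisy labels and $g\equiv d$, Algorithm 1 has loss at most
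$$\frac{2d}B+\frac{11}{\varepsilon^2d}+60\Big(\frac Bd\Big)^2e^{-2\varepsilon^2d}.\tag{5}$$
With $d=\min\{B,\lceil2\sqrt B/\varepsilon\rceil\}$, it has loss at most $10/(\varepsilon\sqrt B)$.

*Proof.* Fix $\theta$. By Lemma 5 and (1), it suffices to bound $\mathbb E\sum_I\lambda(I)$ by $M$ times (5). Call a lossy run *exceptional* if $\xi_b>d$, or if it is a trim run with $\xi_t>d$ or $\xi_{\pi(t)}>d$.

*Exceptional runs.* Each has $\lambda(I)\le2B$. An active checkpoint serves at most once as $b$ and at most once as $t$. By Lemmas 4 and 7, the expected number of exceptional runs is at most $(5BM/d^2)\cdot6e^{-2\varepsilon^2d}$. This gives the last term of (5).

*Other overflow runs.* There are at most $M/B$ of them, and each has $\lambda(I)\le2d$. This gives the first term.

*Other trim runs.* For a checkpoint $c$, define
$$Z_c=\sum_{j=0}^{c/d}\big(\xi_{c-jd}-j/\varepsilon^2\big)^+.$$
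By Lemma 4, $\mathbb EZ_c\le\varepsilon^{-2}\sum_{j\ge0}e^{-2j}\le1.2/\varepsilon^2$. For a trim run, $b=t-jd$ with $1\le j\le|I|/d$, so
$$\lambda(I)=\xi_t+\xi_b\le Z_t+\frac{|I|}{\varepsilon^2d}.$$
The checkpoints $t$ of these runs are distinct, and they are dense by Lemma 8. The set of dense checkpoints does not depend on the labels. So the expected total is at most
$$\frac{8M}d\cdot\frac{1.2}{\varepsilon^2}+\frac M{\varepsilon^2d}\le\frac{11M}{\varepsilon^2d}.$$
This proves (5).

The final claim is trivial for $N\le100$. For $N>100$, we use $B\ge4N$ to bound (5) by
$$\frac4{\sqrt N}+\frac1{2N}+\frac{5.5}{\sqrt N}+15Ne^{-4\sqrt N}\le\frac{10}{\sqrt N}.\qquad∎$$

Knowledge of $\varepsilon$ is needed only for tuning. By (5), the choice $d=\lceil\sqrt B\rceil$ has loss $O_\varepsilon(1/\sqrt B)$ for every fixed $\varepsilon>0$. The proof uses only the tail bound for each individual $\xi_c$, so errors at different checkpoints may be arbitrarily correlated.

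### 4.4 Analysis for Few Packet Values

Giving more slack to more valuable packets makes typical estimation errors harmless.

**Theorem 10.** Suppose the values belong to a known set $\theta_1<\dots<\theta_K$ and $N\ge3$. Let $d=\lceil\varepsilon^{-2}\ln N\rceil$ and $g(\theta_i)=(2i+1)d$. With $\varepsilon$-noisy labels, Algorithm 1 has loss at most $(4K\ln N+10)/N$.

*Proof.* Note that $d\le B$. At threshold $\theta_i$ we have $g^-=(2i-1)d$. So an overflow run has $\lambda(I)\le2Kd+(\xi_b-d)^+$, and a trim run has $\lambda(I)\le(\xi_b-d)^++(\xi_t-d)^+$. By Lemmas 4 and 7,
$$\mathbb E\sum_I\lambda(I)\le\frac{2KdM}B+2\cdot\frac{5BM}{d^2}\cdot\frac1{\varepsilon^2N^2}\le\frac{4K\ln N+10}N\,M.$$
Now apply Lemma 5 and (1). ∎

### 4.5 Analysis of Consistency and Robustness

We now also allow labels that violate the noise model. For an additive term to be meaningful, we take values in $(0,1]$.

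**Corollary 11.** Let $\mathcal A$ be any deterministic online algorithm, and let CG denote Algorithm 1. There is a randomized algorithm $\mathcal R$ that is exactly optimal when all labels are correct, and that satisfies, for every input and every labelling,
$$\mathbb E\,v(\mathcal R)\ge\max\{v(\mathcal A),v(\mathrm{CG}),v(\mathrm{Follow})\}-O\big(B+\sqrt{B\,v(\mathrm{OPT})}\big).$$

Thus $\mathcal R$ is asymptotically $\beta$-robust if $\mathcal A$ is $\beta$-competitive, and it asymptotically retains Theorem 9 or 10. If the labels mark the optimum of a predicted input, as in [11], the marked packets form a feasible set. Then $v(\mathrm{Follow})\ge v(\mathrm{OPT})-\eta$, which gives smoothness.

*Proof.* Simulate PQ and the three algorithms throughout. Act as Follow until the end of the first step $\tau$ in which PQ transmits a packet labelled $-1$ or discards one labelled $+1$. With correct labels this never happens, and $\mathcal R$ is optimal.

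Consider the input truncated before step $\tau$, or the whole input if there is no such step. Its packets labelled $+1$ lie in its optimum, and they include all but at most $B$ packets of that optimum. Follow accepts all of them. So through step $\tau$, its gain is within $2B+1$ of that of any algorithm.

After $\tau$, divide time into rounds. A round ends as soon as one of the three algorithms has gained at least $B$ in it. There are $n\le3v(\mathrm{OPT})/B+1$ rounds, and each algorithm gains at most $B+1$ per round.

To switch to an algorithm $X$, clear the buffer and then copy $X$'s decisions on newly arriving packets. The real buffer remains a subsequence of $X$'s buffer. Until the next switch, $\mathcal R$ transmits everything $X$ does, except for at most $B$ older packets. So a switch costs at most $B$.

We use the following known result ([12], see also [9]; doubling removes the need to know $n$). For three experts and any fixed sequence of $n$ gain vectors in $[0,1]^3$, a randomized online rule achieves expected regret $O(\sqrt n)$ with $O(\sqrt n)$ expected switches. Applying it to the rounds, with gains divided by $B+1$, loses $O(B\sqrt n)$ in total. ∎

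## 5 Lower Bounds

In this section $\varepsilon\le1/4$, each label is correct with probability exactly $1/2+\varepsilon$, and $N$ is at least a sufficiently large absolute constant $N_0$. Algorithms may be randomized and may know $B$ and $\varepsilon$.

Let $\mu_+$ and $\mu_-$ be the distributions of the labels of $m$ packets that are all in $\mathrm{OPT}$ and all outside it, respectively. The likelihood ratio in either direction has second moment
$$\Big(1+\frac{16\varepsilon^2}{1-4\varepsilon^2}\Big)^m\le e^{22\varepsilon^2m}.$$
By Cauchy–Schwarz, every $[0,1]$-valued function $\varphi$ of these labels satisfies
$$\mathbb E_{\mu_\pm}\varphi\le e^{11\varepsilon^2m}\sqrt{\mathbb E_{\mu_\mp}\varphi}.\tag{6}$$

The first two bounds share an arrival pattern. Given $m\le B/2$, it has $R=\lfloor\sqrt{B/(2m)}\rfloor$ rounds of $\ell=Rm+1$ steps each, so $R\ell\le B$. One *filler* arrives in every step. Each round begins with a group of $m$ *candidates*, which are worse than the fillers.

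During the rounds, PQ transmits the fillers and retains all candidates. No algorithm ever holds more than $\ell$ packets, so it transmits or discards each candidate within that candidate's round.

### 5.1 Comparison-Based Algorithms

**Theorem 12.** Every comparison-based algorithm has loss $\Omega(1/\sqrt N)$.

*Proof.* Take $m=\lfloor1/(16\varepsilon^2)\rfloor$. Declare each group *good* or *bad* by an independent fair coin. Rank each group below all earlier good groups and above all earlier bad groups. Its rank on arrival then reveals nothing about its coin, and every good group ends up above every bad group.

Give fillers value $1$. Realize the ranking with good values in $(1-\gamma,1)$ and bad values in $(0,\gamma)$. The algorithm's behavior does not depend on the small parameter $\gamma$, which we let tend to $0$.

If $G$ candidates are good, release $B-G$ packets of value $1$ in step $R\ell+1$. Then $\mathrm{OPT}$ consists of all packets except the bad candidates. It has $R\ell+B\le2B$ packets, and no schedule has more.

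A *mistake* is a transmitted bad candidate or a discarded good one. The number of packets of $\mathrm{OPT}$ that the algorithm misses is at least the number of mistakes of either kind. It is therefore at least half the total number of mistakes.

Fix a round, and condition on all randomness except its coin and its candidates' labels. The fraction $\varphi$ of the group that is transmitted depends only on those labels. By (6), $\mathbb E_{\mu_+}\varphi\le2\sqrt{\mathbb E_{\mu_-}\varphi}$. So either $\mathbb E_{\mu_-}\varphi\ge1/9$ or $\mathbb E_{\mu_+}\varphi\le2/3$. In both cases the round contains at least $m/18$ mistakes in expectation.

The loss is thus at least $Rm/(72B)=\Omega(\sqrt{m/B})=\Omega(1/\sqrt N)$. ∎

Taking $m=w$ shows that Theorem 6 is also optimal, up to a constant, for comparison-based algorithms. The earlier coins determine $k_t$ within $w$, so a valid estimate need not reveal the current coin.

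### 5.2 Two Packet Values

**Theorem 13.** With values in $\{1,2\}$, every algorithm has loss $\Omega(\log N/N)$.

*Proof.* Take $m=\lfloor\ln N/(100\varepsilon^2)\rfloor$, so that $R\ge N^{1/3}$. Fillers have value $2$ and candidates have value $1$. Let $X_i$ count the discarded candidates of round $i$. Suppose the loss is $\delta\le m/(20B)$.

If nothing follows the $R$ rounds, every packet is in $\mathrm{OPT}$ and $v(\mathrm{OPT})\le3B$. So on this input $\sum_i\mathbb EX_i\le3\delta B\le m/4$. Choose $i$ with $\mathbb EX_i\le m/R$.

Now stop after round $i$ and release $B-(i-1)m$ packets of value $2$. The new optimum omits exactly group $i$, because ties favor earlier arrivals. Through round $i$, only the label distribution of that group has changed. So on the new input $\sum_{j<i}\mathbb EX_j\le m/4$ still holds, and (6) gives
$$\mathbb EX_i\le mN^{0.11}R^{-1/2}\le m/4.$$

The optimum transmits $i\ell+B\le2B$ packets, of which $(i-1)m$ have value $1$. The algorithm transmits no more packets, and $im-\sum_{j\le i}X_j$ of them have value $1$. Its expected shortfall is therefore at least $m/2$. This contradicts $\delta\,v(\mathrm{OPT})\le4\delta B\le m/5$. Hence $\delta>m/(20B)=\Omega(\log N/N)$. ∎

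### 5.3 Arbitrary Algorithms and Values

For the last bound, values grow geometrically. The algorithm must keep discarding recent packets to be ready for a burst. If no valuable burst comes, those packets are a significant part of the optimum.

**Theorem 14.** With values in $\{1,2,4,\dots,2^{K-1}\}$, where $K\ge2$, every algorithm has loss
$$\Omega\Big(\min\Big\{\frac K{N\log^2N},\ \frac1{\sqrt N\log N}\Big\}\Big).$$
In particular, with arbitrary values the loss is $\Omega(1/(\sqrt N\log N))$.

*Proof.* Set
$$L=\lceil2\log_2N\rceil,\qquad m=\Big\lceil\frac1{\varepsilon^2L}\Big\rceil,\qquad D=\big\lceil\sqrt{mB/L}\,\big\rceil,\qquad n=\min\Big\{\Big\lfloor\frac KL\Big\rfloor-1,\Big\lfloor\frac Dm\Big\rfloor\Big\}.$$
If $K<17L$, Theorem 13 already gives the claim. Otherwise, for large $N$,
$$n\ge16,\qquad nm\le D\le B/2,\qquad D\le m(\sqrt N+1),\qquad B2^{-L}\le m.$$
It suffices to prove that the loss $\delta$ is $\Omega(nm/B)$. We may assume $\delta\le nm/(32B)$.

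**The inputs.** The base sequence has $nL$ phases of $D$ steps. In each step of phase $j$, a filler of value $2^j$ arrives. Before the first of these fillers, $c_j$ candidates of value $2^{j-1}$ arrive, where $c_j=m$ if $L$ divides $j$ and $c_j=0$ otherwise. PQ transmits the fillers and retains the candidates. Through phase $j$, the fillers have total value at most $2D2^j$, and the candidates at most $m2^j$.

The input $\sigma_j$ consists of the first $j$ phases followed by a burst of $B$ packets of value $2^j$. The input $\sigma_j'$ is the same, except that the burst packets have value $2^{j-L}$. All values lie among $(n+1)L\le K$ consecutive powers of two, so they can be scaled into the required set.

In $\sigma_j$, all fillers and no candidates belong to $\mathrm{OPT}$. Write $\mathbb E$ for expectation on the base sequence with these correct labels. It describes the first $j$ phases of $\sigma_j$ for every $j$.

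**The algorithm must discard recent packets.** Let $u_j$ count the fillers of phase $j$ that are not transmitted during phase $j$, and let $u_0=0$. On $\sigma_j$, the algorithm falls short by at least $(u_j-m)2^j$, and $v(\mathrm{OPT})\le2B2^j$. Hence
$$\mathbb Eu_j\le m+2\delta B\le nm/8,\qquad\Pr[u_j=D]\le1/8.$$

Let $x_j\le2D$ count the packets of value $2^{j-1}$ discarded by the end of phase $j$. Exactly $u_{j-1}+c_j$ packets of this value are not transmitted before phase $j$, and they all precede the fillers of phase $j$. If $u_j<D$, they all leave by the end of that phase, and at most $u_j$ of them are transmitted. So
$$x_j\ge u_{j-1}-u_j+c_j\mathbf 1[u_j<D].$$
This also holds when $u_j=D$, since the right side is then nonpositive. Summing gives $\sum_j\mathbb Ex_j\ge\frac78nm-\frac18nm$. We can therefore fix $j$ with $\mathbb Ex_j\ge3m/(4L)$.

**The algorithm cannot recognize $\sigma_j'$ in time.** In $\sigma_j'$, the candidates in $\mathrm{OPT}$ are those of phases $j-L+1,\dots,j$. They form at most one group. So through phase $j$, the label distribution changes only on that group, from $\mu_-$ to $\mu_+$.

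If there is such a group, let $S$ be the sum of its labels. The likelihood ratio is $e^{\kappa S}$, where $\kappa=\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le5\varepsilon$. If $m=1$, this ratio is at least $1/3$. If $m\ge2$, then $\varepsilon^2mL\le2$. By Hoeffding's inequality, $S\ge-2\varepsilon m-\sqrt{2mL}$ except with $\mu_-$-probability at most $e^{-L}$, and then $\kappa S\ge-20/L-10\ge-11$.

In all cases, the likelihood ratio is at least $e^{-11}$ outside an event of probability at most $N^{-2}$. Writing $\mathbb E'$ for expectation on $\sigma_j'$, we obtain
$$\mathbb E'x_j\ge e^{-11}\Big(\frac{3m}{4L}-\frac{2D}{N^2}\Big)=\Omega(m/L).$$

**The cost on $\sigma_j'$.** The optimum omits only the older candidates and at most $m$ burst packets. Their total value is at most $2m2^{j-L}$. So the algorithm's expected shortfall is at least
$$2^{j-1}\,\mathbb E'x_j-2m2^{j-L}=\Omega(2^jm/L).$$
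On the other hand, $v(\mathrm{OPT})\le(2D+m+B2^{-L})2^j\le4D2^j$. Therefore $\delta=\Omega(m/(LD))=\Omega(D/B)=\Omega(nm/B)$. ∎

The threshold stated in the introduction follows. If $\varepsilon^2B\to\infty$, Theorem 9 gives vanishing loss. If $\varepsilon^2B\le C$ for arbitrarily large $B$, then labels with advantage $\sqrt{\max\{C,N_0\}/B}$ are also $\varepsilon$-noisy, and Theorem 14 bounds the loss away from zero.

## 6 Conclusion and Open Problems

A predictor for a large FIFO buffer does not need to reproduce the optimal schedule. It only needs to convey the approximate length of the optimal queue, and independent labels slightly better than coin flips do so. The loss then vanishes exactly when $\varepsilon^2B$ grows, even though the output-based error can stay large.

Three questions remain. First, for algorithms that use numerical values, a factor of $\log N$ separates Theorems 9 and 14. Second, we do not know whether the nearly $1/N$ rate of Theorem 10 extends to all real values in a bounded range such as $[1,2]$. Third, it is open whether weak predictions also suffice for shared-memory switches or for packets with long deadlines, where one integer no longer describes the optimal decisions about the past.
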